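# Multiagent Bayesian Forecasting with Randomly Missing Interfaces: A Complexity Transition at the Percolation Uniqueness Threshold, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang, Smith and Kroes showed that agents sharing a dynamic multiply sectioned Bayesian network (DMSBN) can forecast exactly and efficiently if every agent interface is always observed. We determine how far this assumption can be relaxed when observations are lost at random. Let each agent interface be missing with probability $p$ and each forward interface with probability $s$, independently. For subnets of bounded size and hypertrees of degree at most $\Delta\ge3$, the limit is the boundary of the uniqueness phase of percolation on the product of the $\Delta$-regular tree with $\mathbb Z$. Strictly below this boundary, $n$ agents forecast exactly, in polynomial time with high probability, using potentials over public variables as messages. This includes a region in which the missing interfaces already percolate. At every rational point strictly above the boundary, a fixed time-invariant model on complete hypertrees requires time $2^{\Omega(n)}$, even for constant error. The lower bound assumes the randomized exponential time hypothesis (ETH), and holds for random missing positions and worst-case observed values. For junction tree methods it is unconditional. The boundary itself is left open.

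Key words: Forecasting, missing values, multiagent systems, multiply sectioned Bayesian networks, percolation, lower bounds

## 1. Introduction

Firms in a supply network make better forecasts when they cooperate, but their records are seldom complete. A missing record leaves a hidden dependency between two firms, or between the past and the future of one firm. Such dependencies accumulate. We ask how many can be tolerated before exact one-step-ahead forecasting becomes infeasible.

In a dynamic Bayesian network (DBN), the posterior generally loses its factorization over time, which motivates approximate inference [1]. For cooperative agents, An et al. [2] compute the observations needed to reason about chosen variables. Xiang, Smith and Kroes [3] obtain exact forecasts in a DMSBN, at a cost linear in the number $n$ of agents, by assuming that agent interfaces have no missing values. In one of their experimental sessions the forward interfaces are observed too, which improves accuracy. We show that observations of the second kind can also compensate computationally for missing observations of the first kind.

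General lower bounds relate the cost of inference to treewidth [4], but do not tell which missing rates make treewidth large. Computational transitions caused by random deletions are known in quantum computing [5, 6]. The closest is that of Browne et al. [6] on the square lattice. It occurs at the percolation threshold, below which all clusters are small enough to enumerate.

The agents of a DMSBN form a hypertree, so the relevant graph is a tree times a line. Percolation on this graph has two thresholds [7, 8]. Infinite clusters appear at the first, and they merge into one above the second. The second threshold is studied in [9, 10, 11]. For the contact process, its analogue separates logarithmic from exponential survival time on finite trees [12, 13], and that result guided ours.

In this work, we show that forecasting is governed by the second threshold. Strictly below it, we give an exact multiagent algorithm which, for subnets of bounded size, runs in polynomial time with high probability (Theorem 1). Strictly above it, on complete hypertrees and for worst-case observed values, the $2^{O(n)}$ cost of a centralized DBN is optimal under randomized ETH (Theorem 2). Hence the exponential saving of [3] survives up to this threshold and is lost beyond it. For fixed $0<s<1$, the tolerable rate $p$ is of order $\Delta^{-1/2}$, although percolation occurs as soon as $p>1/(\Delta-1)$. If forward interfaces are never observed, no constant rate $p>0$ is tolerable.

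The main difficulty is the lower bound. Uniqueness is a qualitative property of an infinite graph, whereas we need linearly many, almost disjoint, connections inside a finite hypertree, arbitrarily close to the threshold.

Section 2 gives background, and Section 3 defines the model of missing interfaces. Section 4 derives the properties of the uniqueness phase that we need. The algorithm is presented and analyzed in Section 5. Section 6 constructs the connections, and Section 7 turns them into the lower bound. Section 8 concludes.

## 2. Background

### 2.1. Dynamic Multiply Sectioned Bayesian Networks

We recall what is needed from [3]. A DMSBN of horizon $k$ is a Bayesian network over discrete variables $V_0\cup\dots\cup V_k$. Its $n$ agents are the nodes of a tree $\Psi$, the **hypertree**. Agent $A^j$ has a subdomain $V_i^j\subseteq V_i$ at time $i$, and the agents holding any given variable form a subtree of $\Psi$.

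For adjacent agents, $V_i^j\cap V_i^l$ is their **agent interface**, and its variables are **public**. The **forward interface** $FI_i^j\subseteq V_i^j$ consists of the tails of the temporal arcs of $A^j$ from time $i$ to time $i+1$. Each conditional probability table (CPT) belongs to one subnet $S_i^j$ and involves only variables in $V_i^j\cup FI_{i-1}^j$. The DMSBN is **time-invariant** if its structure, and its CPTs for $i>0$, do not depend on $i$.

Let each subdomain have at most $w$ variables, each with at most $\kappa$ values. Let $\Psi$ have degree at most $\Delta\ge3$, and put $b=\Delta-1$. We write $B_H$ for the complete rooted $b$-ary tree with $H$ levels.

A **forecast** gives the posterior marginal of each variable in $V_k$, given a time series of observations before time $k$. Time series are always assumed to have positive probability. Treating the DMSBN as one DBN gives a forecast in time $k\,2^{O(n)}$ for fixed $w$ and $\kappa$.

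### 2.2. Percolation on a Tree Times a Line

Let $\mathbb T$ be the infinite $\Delta$-regular tree. The vertices $(x,t)$ of $\mathbb T\times\mathbb Z$ are called **sites**. A **horizontal** edge joins adjacent nodes at the same time and is open with probability $p$. A **vertical** edge joins $(x,t)$ to $(x,t+1)$ and is open with probability $s$. All edges are independent.

Let $\tau(d,t)$ be the probability that an open path joins $(x,0)$ to $(y,t)$, where $x$ and $y$ are at distance $d$.

**Definition 1.** *The **uniqueness phase** $U$ is the set of $(p,s)\in(0,1]^2$ with $\inf_{d,t}\tau(d,t)>0$.*

By [14, Section 4], this condition is equivalent to the existence of exactly one infinite cluster. We use that equivalence only to name $U$.

We use the Harris and BK inequalities and the ergodicity of the time shift [15]. The Harris inequality and symmetry give

$$\tau(d,t)^2\le\tau(2d,0),\qquad \tau(d,t)^2\le\tau(0,2t),\qquad \tau(0,t)\,\tau(0,t')\le\tau(0,t+t'). \tag{1}$$

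We also use the relative Burton–Keane theorem [10, Theorem 1.7 and the extension stated after it]. It says that an invariant, insertion-tolerant percolation on a Cayley graph almost surely has at most one cluster with infinite intersection with a given amenable subgroup. Here, for $p,s>0$, at most one cluster meets $\{x\}\times\mathbb Z$ infinitely often.

Finally, orient $\mathbb T$ so that every node has one parent and $b$ children. Choose positive weights $\nu$ with $\nu(\text{parent})=\sqrt b\,\nu(\text{child})$. Then

$$\sum_{y\sim x}\nu(y)=2\sqrt b\,\nu(x),\qquad \sum_{\mathrm{dist}(x,y)=d}\nu(y)\le(d+1)\,b^{d/2}\,\nu(x). \tag{2}$$

For the inequality, at most $b^{d-h}$ nodes are reached by $h$ steps up and $d-h$ steps down, and each has weight $b^{h-d/2}\nu(x)$. Note that a nonnegative matrix $Q$ with $Q\nu\le\lambda\nu$ satisfies $Q^h(x,x)\le\lambda^h$.

### 2.3. The Exponential Time Hypothesis

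**Randomized ETH** asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{\delta m})$. By sparsification [16], this is equivalent to the formulation in terms of the number of variables.

## 3. Time Series with Missing Interfaces

Associate subnet $S_i^j$ with the site $(j,i)$. A horizontal edge at time $i$ then stands for an agent interface, and the vertical edge from $(j,i)$ to $(j,i+1)$ stands for $FI_i^j$.

**Definition 2.** *A **pattern** declares each edge of $\Psi\times\{0,\dots,k\}$ open or closed, the horizontal edges at time $k$ being omitted. A time series **respects** the pattern if it observes every variable in the interface of every closed edge. In a **random pattern**, edges are open independently, with probability $p$ if horizontal and $s$ if vertical.*

Nothing is required of the other variables. The assumption of [3] is the case $p=0$.

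**Definition 3.** *A pair $(p,s)$ is **below the boundary** if some $(p',s')\in(0,1]^2\setminus U$ has $p'>p$ and $s'>s$. It is **above the boundary** if $(p',s)\in U$ for some $p'<p$.*

The set $U$ is increasing in both coordinates. Hence each line $p-s=\text{const}$ contains at most one pair that is neither below nor above the boundary. On the diagonal $p=s$, that pair is the usual uniqueness threshold $p_u(\mathbb T\times\mathbb Z)$.

## 4. Properties of the Uniqueness Phase

For $p=s$, the three propositions of this section are known in substance [7, 9, 10, 11]. We prove them for two parameters, through lemmas that are needed again in Section 6. The first lemma has a counterpart for the contact process in [17]. In both lemmas, $p,s>0$.

**Lemma 1.** *Let $0<\beta<1$ and suppose $\tau(d,0)>\beta^d$ for some $d\ge1$. There are an integer $r$ and $c>0$ such that the ends of any horizontal geodesic of length $h$ are connected, within distance $r$ of it, with probability at least $c\beta^h$. The same holds for vertical segments if $\tau(0,d)>\beta^d$.*

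Proof: For large $r$, the ends of a segment of length $d$ are connected within distance $r$ of it with probability at least $\beta^d$. Cut the given segment into pieces of length $d$ and fewer than $d$ single edges. The Harris inequality gives the claim with $c=\min(p,s)^d$. □

For the next lemma, fix an infinite rooted $b$-ary subtree of $\mathbb T$ with root $o$.

**Lemma 2.** *Suppose $\tau(d,0)>b^{-d/2}$ for some $d\ge1$. There are integers $\ell,r$, constants $\mu>1$ and $\rho>0$, and random sets $A_t^g$ of nodes at depth $g\ell$, for $g\ge1$ and $t\in\mathbb Z$, such that:*

1. *$A_t^g$ is determined, by the same rule for every $t$, by the edges whose ends have depth at most $g\ell$ and time in $[t-r,t+r]$.*
2. *These edges connect $(o,t)$ to $(x,t)$ for every $x\in A_t^g$.*
3. *If $|t-t'|>2r$, then $\Pr(|A_t^g\cap A_{t'}^g|\ge\mu^g/2)\ge\rho$.*

Proof: Apply Lemma 1 with some $\beta>b^{-1/2}$, and let $\ell>2r+2$. Consider a node $x$ whose depth is a multiple of $\ell$. Its *territory* consists of the horizontal edges in the first $\ell$ generations below $x$, and the vertical edges over descendants in generations $1,\dots,\ell-1$. Different territories are disjoint.

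Call a descendant $y$ in generation $\ell$ *$t$-linked* to $x$ if $(x,t)$ and $(y,t)$ are connected in the territory of $x$ during $[t-r,t+r]$. By symmetry, the probability $\pi$ of this event does not depend on $y$. Require the first and last $r+1$ edges of the geodesic to be open, and apply Lemma 1 to its middle part. This gives $\pi\ge p^{2r+2}c\beta^\ell$. Fix $\ell$ so large that $\mu=b^\ell\pi^2>1$.

Let $A_t^g$ consist of the nodes reached from $o$ by $g$ successive $t$-links. Properties 1 and 2 hold. If $|t-t'|>2r$, then $Z_g=|A_t^g\cap A_{t'}^g|$ is a Galton–Watson process with bounded offspring of mean $\mu$. Thus $EZ_g=\mu^g$ and $EZ_g^2=O(\mu^{2g})$. The Paley–Zygmund inequality gives property 3. □

**Proposition 1.** *For $p,s>0$, the following are equivalent: (a) $\tau(d,0)>b^{-d/2}$ for some $d\ge1$; (b) $\inf_t\tau(0,t)>0$; (c) $(p,s)\in U$.*

Proof: Since $b\ge2$, (c) implies (a).

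Assume (a), and fix $t>2r$. For each $x\in A_0^g\cap A_t^g$, consider the path from $(x,0)$ that steps to a fixed child of $x$, runs vertically, and steps back to $(x,t)$. These paths are open with probability $p^2s^t$, independently of each other and of the two sets. Letting $g\to\infty$ gives $\tau(0,t)\ge\rho$. For $t\le2r$ we have $\tau(0,t)\ge s^{2r}$. Hence (b) holds.

Assume (b). By Fatou's lemma, the cluster of $(x,0)$ meets $\{x\}\times\mathbb Z$ infinitely often with some probability $\theta>0$. By ergodicity and the relative Burton–Keane theorem, there is almost surely exactly one cluster $K_x$ meeting $\{x\}\times\mathbb Z$ infinitely often. For adjacent $x,y$, the event $K_x=K_y$ has probability at least $p\theta^2$ by the Harris inequality. It is invariant under time shifts, so it has probability one. All the $K_x$ therefore coincide, and $\tau(d,t)\ge\theta^2$. □

**Proposition 2.** *A pair $(p,s)$ is below the boundary if $2\sqrt b\,p(1+s)<1-s$. It is above the boundary if $p>1/\sqrt b$ and $s>0$, or if $p>0$ and $s=1$.*

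Proof: Consider a self-avoiding path from $(x,0)$ to $\{x\}\times\mathbb Z$ with $h$ horizontal edges. It is specified by a closed walk of length $h$ in $\mathbb T$ and the signed lengths of $h+1$ vertical runs. By (2),

$$\sum_t\tau(0,t)\le\sum_{h\ge0}(2\sqrt b\,p)^h\left(\frac{1+s}{1-s}\right)^{h+1}.$$

Under the first hypothesis, this is finite even at slightly larger parameters, so (b) fails there. The other two cases follow from (a) with $d=1$ and from (b). □

Infinite clusters exist whenever $p>1/b$. For instance, when $b=100$ and $s=1/2$, they exist for $p>1/100$, while every $p<1/60$ is below the boundary. For every $\Delta\ge3$, such an interval exists on the diagonal [8].

**Proposition 3.** *If $(p,s)$ is below the boundary, there is $\zeta>0$ such that $\tau(d,t)\le e^{-\zeta t}$ for all $d,t\ge0$.*

Proof: Take $(p',s')$ from Def. 3, with connection probabilities $\tau'$. By Proposition 1, $p',s'<1$. Choose $\gamma>1$ with $p\le p'^\gamma$ and $s\le s'^\gamma$.

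Raising every edge probability to the power $\gamma$ lowers the probability of an increasing event to at most its $\gamma$th power [15, Theorem 2.38]. With unequal edge probabilities, this follows by the same induction on edges, from

$$q^\gamma u^\gamma+(1-q^\gamma)v^\gamma\le(qu+(1-q)v)^\gamma\qquad(u\ge v\ge0,\ 0\le q\le1).$$

The two sides agree at $u=v$, and the derivative in $u$ on the right is at least that on the left. Passing to the limit from finite regions gives $\tau\le\tau'^\gamma$.

Conditions (a) and (b) fail for $\tau'$. By (1), $\tau'(d,t)\le b^{-d/2}$ for all $d,t$. Also $\inf_t\tau'(0,2t)=0$, since $\tau'(0,t)\ge s'\tau'(0,t+1)$. By (1) again, $\sup_d\tau'(d,t)\to0$ along a sequence of times. As $\gamma>1$, dominated convergence gives $t_0\ge1$ and $0<\lambda<1$ with

$$\sum_{d\ge0}(d+1)\,b^{d/2}\,\tau'(d,t_0)^\gamma\le\lambda.$$

Let $Q(x,y)=\tau(\mathrm{dist}(x,y),t_0)$. By (2), $Q\nu\le\lambda\nu$. Split an open self-avoiding path from $(x,0)$ to $(x,ht_0)$ at its first visits to times $t_0,\dots,(h-1)t_0$. The BK inequality gives $\tau(0,ht_0)\le Q^h(x,x)\le\lambda^h$. By (1), $\tau(0,t)^{t_0}\le\tau(0,tt_0)\le\lambda^t$, and therefore $\tau(d,t)\le\tau(0,2t)^{1/2}\le\lambda^{t/t_0}$. □

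## 5. Multiagent Forecasting below the Boundary

Below the boundary, one cluster may involve a power of $n$ agents, so enumerating its states is too costly. By Proposition 3, however, clusters have short duration. The agents can therefore use the usual message passing along the hypertree [18] on a short part of their history.

**Definition 4.** *A site is **live** if an open path, possibly of length zero, joins it to a site at time $k$. The **lag** $D$ is the largest value of $k-i$ over live sites $(j,i)$.*

**Algorithm 1 (LiveForecast).** *Each agent $A^j$ does the following:*

```
1  mark site (j,k);
2  pass marks along open edges, with adjacent agents, until none is new;
3  enter observations into the CPTs of its marked sites;
4  multiply these CPTs into a single potential;
5  exchange sum-product messages along the hypertree, inward then outward;
6  normalize and marginalize to obtain its forecasts for time k;
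```

**Theorem 1.** *For every DMSBN, pattern, and time series respecting the pattern, **LiveForecast** is exact, and the potentials it transmits involve only public variables. It uses*

$$O\big(n(\Delta^2+w)(D+1)\,\kappa^{w(D+1)}\big)$$

*arithmetic operations. If $(p,s)$ is below the boundary, a random pattern has $D\le(3/\zeta)\ln n$ with probability at least $1-1/n$, where $\zeta>0$ depends only on $\Delta,p,s$. For fixed $\Delta,p,s,w,\kappa$, the cost is then polynomial in $n$, independently of $k$.*

Proof: Let $v\in V_i$ be unobserved, with $i<k$. The sites whose subnets contain $v$ are connected by edges whose interfaces contain $v$. These edges are open, so the sites are either all live or all not live. Variables of $V_k$ occur only at live sites. Thus the CPTs at live sites share no unobserved variable with the other CPTs. Summing out the latter gives a positive constant, which normalization removes.

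Let $Z^j$ be the set of unobserved variables in those $V_i^j$ for which $(j,i)$ is live. It contains the scope of the potential in line 4: if $(j,i)$ is live and $FI_{i-1}^j$ has an unobserved variable, then $(j,i-1)$ is live too. The agents with $v\in Z^j$ are either none or all of those holding $v$. Hence $\Psi$ is a junction tree with clusters $Z^j$, its separators are public, and line 5 is exact.

Each $Z^j$ has at most $w(D+1)$ variables, and each potential is a product of at most $w(D+1)$ CPTs. This gives the operation count.

Finally, embed $\Psi$ in $\mathbb T$. If $D\ge t$, some site at time $k-t$ is connected to a site at time $k$. By Proposition 3, $\Pr(D\ge t)\le n^2e^{-\zeta t}$. □

## 6. Structure of Patterns above the Boundary

A **crossing** of $B_R\times[t,t']$ is an open path in this set from time $t$ to time $t'$, stopped when it first reaches $t'$. Joining two nearby crossings by a horizontal path succeeds with probability $e^{-O(R)}$ per attempt. We therefore need crossings of duration $e^{CR}$, where $C$ is as large as we please.

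**Lemma 3.** *Let $(p,s)\in U$ and $C,\eta>0$. There is an $R$ such that $B_R\times[0,\lceil e^{CR}\rceil]$ has a crossing with probability at least $1-\eta$.*

Proof: Take $\ell,r,\mu,\rho$ from Lemma 2, and put $a=2r+1$. Fix an integer $K$ with $K\rho/2>C\ell$, and put $\beta=\mu^{-1/(2Ka)}$. Since $\inf_t\tau(0,t)>0$, the vertical case of Lemma 1 applies to $\beta$, with some radius $r'$. For large $g$, let

$$R=g\ell+2r'+2,\qquad \Lambda=\lceil e^{CR}\rceil .$$

We use the levels down to depth $g\ell$ to move between nodes, and the remaining levels to move through time.

*The lower levels.* Let $x$ have depth $g\ell$. Choose a descendant $x'$ that is $r'+1$ levels lower. The ball of radius $r'$ around $x'$ in $\mathbb T$ consists of proper descendants of $x$ in $B_R$. Hence, if $|t-t'|\le Kag$, the sites $(x,t)$ and $(x,t')$ are connected below $x$ with probability at least

$$p^{2r'+2}c\,\beta^{Kag}=c'\mu^{-g/2}, \tag{3}$$

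where $c'>0$ does not depend on $g$. These events are independent for distinct $x$, and independent of all the sets $A_t^g$.

*The upper levels.* Let $\xi_i$ be the configuration that determines $A_{ia}^g$, shifted to time zero. The $\xi_i$ are independent and identically distributed on a finite set of states. Call two states *compatible* if their node sets share at least $\mu^g/2$ nodes. Two independent states are compatible with probability at least $\rho$.

Repeatedly delete a state whose remaining compatible states have total probability less than $\rho/2$. Deleting a state of probability $q>0$ removes compatible ordered pairs of total probability less than $q\rho$. It is therefore impossible to delete all states. We are left with a nonempty set $\mathcal G$, each member of which is compatible with members of $\mathcal G$ of total probability at least $\rho/2$.

*The crossing.* Let $i_0$ be the first index greater than $-Kg$ with $\xi_{i_0}\in\mathcal G$. Given $i_h$, let $i_{h+1}$ be the first later index whose state is in $\mathcal G$ and is compatible with $\xi_{i_h}$. Each of these waiting times exceeds $Kg$ with probability at most $e^{-Kg\rho/2}$.

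Condition on all the $\xi_i$, and suppose $i_{h+1}-i_h\le Kg$. The sites $(o,i_ha)$ and $(o,i_{h+1}a)$ are connected if the event in (3) occurs for one of at least $\mu^g/2$ common nodes. This fails with probability at most $\exp(-c'\mu^{g/2}/2)$.

Consequently, $i_0\le0$ and the first $2\Lambda$ connections are all present, except with probability at most

$$(2\Lambda+1)\left(e^{-Kg\rho/2}+\exp(-c'\mu^{g/2}/2)\right).$$

This tends to zero as $g\to\infty$, since $\Lambda=O(e^{C\ell g})$. For large $g$, we also have $i_{2\Lambda}\ge2\Lambda-Kg\ge\Lambda$. We obtain an open path in $B_R\times\mathbb Z$ from a time at most $0$ to a time at least $\Lambda$, and it contains a crossing. □

We now assemble crossings into a structure resembling the grid-like minors of Reed and Wood [19].

**Proposition 4.** *Let $(p,s)$ be above the boundary. There are $c_1>0$ and an integer $C_1$ with the following property. If $\Psi=B_H$ has $n$ nodes and $k\ge C_1n$, then with probability $1-2^{-\Omega(n)}$ a random pattern contains connected open subgraphs $X_1,\dots,X_q,Y_1,\dots,Y_q$, called **wires**, such that $q\ge c_1n$ and:*

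1. *Each $X_u$ shares an edge with each $Y_v$.*
2. *Each site lies on at most six wires.*
3. *Each $Y_v$ reaches time $k$.*

*For rational $p,s$, the pattern can be sampled together with these wires in expected polynomial time.*

Proof: Choose a rational $p'<p$ with $(p',s)\in U$. Generate the pattern as a union of two independent patterns. The first, $\omega'$, has parameters $(p',s)$. The second, $\omega''$, opens only horizontal edges, each with probability $\sigma=(p-p')/(1-p')$. Put $\eta=2^{-20}/3$ and, as functions of $R$,

$$\chi=b^{12R},\qquad M=\lceil\sigma^{-8R}\ln(1/\eta)\rceil,\qquad L=2\chi M+1.$$

There is a $C$ such that $2L\le e^{CR}$ for all $R\ge1$. Fix $R$ by applying Lemma 3 to $(p',s)$, $C$ and $\eta$.

*Blocks.* Partition the top $R\lfloor H/R\rfloor$ levels of $\Psi$ into $N$ copies of $B_R$, called blocks. For $H\ge R$, we have $nb^{-2R}\le N\le n$. The blocks form a tree of degree at most $b^R+1$.

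The nodes of any finite tree can be ordered so that consecutive ones are at distance at most three [20]. A depth-first traversal does this if it lists nodes of even depth on entry and nodes of odd depth on exit. Number the blocks $1,\dots,N$ in such an order.

Let $W_h$ be the union of the blocks on the path from block $h$ to block $h+1$, and let $W_N$ be block $N$. Each $W_h$ is a subtree of diameter at most $8R$. If $W_h$ meets $W_{h'}$, then blocks $h$ and $h'$ are within distance six. At most $(b^R+2)^6\le\chi$ blocks are that close to block $h$, itself included. Hence we can color the indices with $\chi$ colors so that the sets $W_h$ of one color are disjoint.

*Cells and links.* Take $C_1=2L$, and relabel time so that the final time is $(N+1)L-1$. For $1\le h\le N$ and $0\le t<N$, the *cell* $(h,t)$ is block $h$ during $[tL,(t+2)L-1]$. Choose an $\omega'$-crossing in each cell that has one. Each cell lacks a crossing with probability at most $\eta$.

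Cell $(h,t)$ is responsible for two *links*, which join its crossing to those of $(h+1,t)$ and $(h,t+1)$, whenever the crossings concerned exist. Divide the $2\chi M$ times in $[(t+1)L,(t+2)L-2]$ into groups of size $M$, one for each color and each of the two kinds of link.

At each time in the group of a link, both crossings have a site over $W_h$. Choose one from each. The horizontal path between them is open in $\omega''$ with probability at least $\sigma^{8R}$. The link is the first such open path. Given $\omega'$, it fails to exist with probability at most $(1-\sigma^{8R})^M\le\eta$. Candidate paths for different links have no common site, so these failures are conditionally independent.

Call a cell *bad* if it has no crossing or if one of the links it attempts fails. Call it *good* otherwise. Any set of $f$ cells contains at least $f/2$ with the same parity of $t$. Those cells are disjoint, so their crossing events are independent. Given $\omega'$, they are bad independently, each with probability at most $\mathbf 1[\text{no crossing}]+2\eta$. Taking expectations,

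$$\Pr(f\text{ specified cells are all bad})\le(3\eta)^{f/2}=2^{-10f}. \tag{4}$$

*Wires.* View the cells as an $N\times N$ grid. Suppose it has fewer than $N/2$ disjoint paths of good cells between two given opposite sides. By Menger's theorem, the bad cells and fewer than $N/2$ good cells separate those sides. By planar duality, this separator contains a self-avoiding path between the other two sides, with diagonal steps allowed. The path has $f\ge N$ cells, at least half of them bad. By (4), this has probability at most

$$\sum_{f\ge N}N\,8^f\,2^f\,2^{-5f}=N2^{1-N}.$$

So, except with probability $N2^{2-N}$, there are $q=\lceil N/2\rceil$ disjoint good paths in each direction. For each path, take the union of the crossings of its cells and the links between consecutive cells. Paths across the blocks give the $X_u$, and paths across time give the $Y_v$.

Paths in different directions share a cell, which proves property 1. A site lies on at most two crossings and one link. Each of these belongs to at most one wire in each direction, which proves property 2. The crossings of cells with $t=N-1$ reach the final time, which proves property 3. The construction needs only path searches and maximum flows. □

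## 7. Hardness of Forecasting above the Boundary

The hard model depends only on the hypertree. An instance of 3-SAT will be supplied through the observations.

**Definition 5.** *Let $\Sigma=\{0,1,2,3\}^6$. The **constraint DMSBN** on $B_H$ has the following variables at each time $i$.*

- *Each pair of adjacent agents shares one variable $z_i^{jl}$, which is a uniform root with values in $\Sigma$.*
- *Each agent has a private uniform root $y_i^j$ with values in $\Sigma$. It forms the forward interface.*
- *Each agent has a private uniform root $rel_i^j$, whose values are the subsets of $\Sigma^{\deg(j)+2}$.*
- *The private variable $ok_i^j$ indicates whether $(y_{i-1}^j,y_i^j,(z_i^{jl})_l)$ belongs to $rel_i^j$.*
- *The private variable $copy_i^j$ equals $y_{i-1}^j$. It has $rel_i^j$ as a second, ignored parent, so that each time slice is connected.*

*At time $0$, a constant replaces $y_{-1}^j$.*

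This DMSBN is time-invariant, and $w$ and $\kappa$ depend only on $\Delta$. Public variables are roots, so the d-sepset condition of [3] holds. Each edge of a pattern carries exactly one variable.

**Theorem 2.** *Let $\Delta\ge3$, and let $(p,s)$ be a rational pair above the boundary. There are $c>0$ and an integer $C_1$ such that the following hold for the constraint DMSBN on $B_H$, with $n$ agents and horizon $k=C_1n$.*

1. *Suppose the variables on open edges are unobserved. With probability $1-2^{-\Omega(n)}$, every junction tree of the moral graph, with observed variables deleted, has a cluster of at least $cn$ variables.*
2. *Under randomized ETH, no algorithm running in time $O(2^{cn})$ has the following property for all large $H$: with probability at least $3/4$ over the pattern, it forecasts every variable to within total variation distance $1/3$ on every time series respecting the pattern.*

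Representing variables by connected subgraphs with small overlap is a standard technique for such bounds [21]. Proposition 4 supplies constant overlap and linearly many wires, so no logarithmic factor is lost in the exponent.

Proof of Theorem 2: Take $C_1$ and the wires from Proposition 4. Sites at time $k$ have degree at most one in the pattern. Hence two distinct edges can meet only at a site before time $k$.

For part 1, variables on edges meeting at $(j,i)$ are parents of $ok_i^j$, so they are adjacent in the moral graph. The variables on $X_u\cup Y_u$ therefore form a connected set, and these $q$ sets intersect pairwise. In a junction tree, the clusters meeting a connected set form a subtree. Pairwise intersecting subtrees have a common node, so one cluster meets all $q$ sets. Each variable lies in at most six of them. That cluster has at least $q/6$ variables.

For part 2, take a formula with $m\ge1$ clauses of three literals each. Add two variables that occur in no clause. Choose the least $H$ with $c_1n\ge3m+2$, so that $n=O(m)$. Sample a pattern and its wires. Assign a wire $X_u$ to each formula variable and a wire $Y_v$ to each clause, and discard the other wires. On each edge, allocate distinct coordinates of $\Sigma$ to the wires using it.

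We now choose the values of $rel_i^j$ for $i<k$. At each site, require the coordinates allocated to the same wire to agree. Each wire then has a single value in $\{0,1,2,3\}$. Restrict $X_u$ to $\{0,1,2\}$, with 1 meaning false and 2 meaning true. For each pair $X_u,Y_v$, choose a common site before time $k$ and impose two more conditions there:

- The two wire values are both zero or both nonzero.
- If $Y_v$ has value $h\ne0$ and the $h$th literal of clause $v$ involves variable $u$, then the value of $X_u$ makes that literal true.

The time series consists of these values of $rel_i^j$, the observations $ok_i^j=1$ for $i<k$, and the zero vector on every closed edge. It respects the pattern. It has positive probability, because the all-zero assignment satisfies every condition.

The edge variables are independent and uniform a priori, and unallocated coordinates are unconstrained. The posterior on wire values is therefore uniform over the solutions of the conditions. By the first condition, either all wires are zero or none is. By the second, a nonzero solution is a satisfying assignment together with a choice of one true literal in each clause.

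If the formula is unsatisfiable, $Y_1$ has value zero with posterior probability 1. If it is satisfiable, the two added variables give at least four nonzero solutions, and this probability is at most $1/5$.

The wire $Y_1$ contains an edge from some $(j,k-1)$ to $(j,k)$. Its value is thus a coordinate of $copy_k^j$. A forecast of $copy_k^j$ with error at most $1/3$ distinguishes the two cases, since $1/5+1/3<2/3$.

An algorithm as in part 2 would consequently decide the formula with probability at least $3/4-o(1)$, in time $2^{O(cm)}\mathrm{poly}(m)$. For small enough $c$, this contradicts randomized ETH. □

## 8. Conclusion

The interface observability assumed in [3] can be relaxed to a constant missing rate, provided that forward interfaces are also observed at a constant rate. For subnets of bounded size, over the class of hypertrees of degree at most $\Delta\ge3$, and under randomized ETH, the limit of this relaxation is the boundary of the uniqueness phase on $\mathbb T\times\mathbb Z$. Large clusters of missing interfaces are harmless as long as their duration is short. Once connections persist in time, a complete hypertree supports linearly many interacting wires, and the exponential cost of the centralized DBN returns.

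Several questions remain. We do not decide the complexity on the boundary itself. The lower bound is proved for complete hypertrees, and particular hypertrees with less branching may tolerate more missing values. The degree of the polynomial in Theorem 1 depends on $\Delta,p,s,w,\kappa$, and we have not optimized it. Finally, part 2 of Theorem 2 chooses the observed values after the pattern is drawn. It does not settle approximate forecasting on typical series generated by the model.
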